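# Nothing to Tune: Asymptotically Optimal Bounds for Parameter-Free Matrix Factorization in Multi-Epoch Private SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banded Inverse Square Root factorization attains the optimal error rate $k+\sqrt k\log n$ for private training with $n$ steps, participation separation $b$ and $k=n/b$ epochs, provided that its bandwidth is tuned to $b$ or to $n$. We determine what is achievable when the noise may depend on neither. For SGD without momentum or weight decay, we compare the root mean squared error of one fixed factorization with that of the best tuned one, in the worst case over all $b$ dividing $n$. The smallest possible limit superior of this ratio as $n\to\infty$ is exactly $\sqrt{13}/2$, and an explicit time-varying factorization attains it. In contrast, no Toeplitz factorization keeps the ratio bounded. Whatever its coefficients, the ratio is at least $(1-o(1))\frac1\pi\sqrt{\frac32\ln n}$ for infinitely many $n$, and this constant is best possible. Both results follow from sharp trade-offs between the errors for few and for many epochs.

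## 1 Introduction

Differentially private training benefits from noise that is correlated across steps. In the *matrix factorization mechanism*, the correlations are specified by a strategy matrix $C$. The best choice of $C$ depends on the number of steps $n$ and on the minimum separation $b$ between two participations of a data item.

Kalinin et al. (2025) determined the optimal order of the error. With $k=\lceil n/b\rceil$ epochs, every factorization has error $\Omega(k+\sqrt k\log n)$, and their *Banded Inverse Square Root* (BISR) matches this bound with bandwidth $p\approx b\log b$. This choice does not need $n$. Substituting $p\approx n/\log n$ into their Theorem 4 gives the same rate without needing $b$. Either parameter therefore suffices for an order-optimal Toeplitz factorization.

In federated learning, both parameters can be hard to predict, because they depend on the availability of devices. McMahan et al. (2024) identify this as a practical obstacle, and show experimentally that Buffered Linear Toeplitz (BLT) mechanisms tolerate poor estimates. The plain square root factorization needs no estimate at all, but it loses a factor $\sqrt{\log n}$ when there are many epochs (Kalinin & Lampert, 2024). To our knowledge, it was not known whether such a loss is necessary.

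In this work, we study **parameter-free factorizations**, which use the same noise process for all $n$ and $b$. For the prefix-sum workload, without amplification by subsampling, our contributions are:

1. We prove a **lower bound for all parameter-free factorizations**. If the error is asymptotically at most $\mu\, n/b$ for one sequence of separations and at most $\sigma\sqrt{n/b}\,\ln(n)/\pi$ for another, with $\mu,\sigma$ finite, then $\mu^{-2}+\sigma^{-2}\le1$.
2. We introduce the ***Anchored Square Root* (ASR)**, which attains every such pair $(\mu,\sigma)$ and is order-optimal for all $n$ and $b$ at once. For whole numbers of epochs, the optimal asymptotic loss against tuned factorizations is exactly $\sqrt{13}/2\approx1.80$.
3. We show that **Toeplitz structure costs a factor $\sqrt{\log n}$** in this setting, and we find the sharp constant. The lower bound allows arbitrary real coefficients, so it covers BISR, BLT and every other Toeplitz family once its parameters are fixed.
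4. We show that a fixed Toeplitz factorization with many-epoch error $O(k)$ at all large horizons has **polynomially large** single-epoch error.

## 2 Background

### 2.1 Matrix Factorization (MF)

Let $A_n$ be the $n\times n$ lower triangular matrix of ones. Up to the learning rate and initialization, the SGD iterates are the rows of $A_nG$, where $G\in\mathbb R^{n\times d}$ holds the aggregated clipped gradients. Given a factorization $A_n=BC$, the mechanism releases $B(CG+Z)$, where $Z$ has independent Gaussian entries.

We use $b$-min-separated participation (Choquette-Choo et al., 2023), with $1\le b\le n$. Call $X\in\mathbb R^{n\times d}$ *admissible* if its rows have norm at most $1$ and its nonzero rows are at least $b$ apart. There are at most $k=\lceil n/b\rceil$ such rows. The sensitivity and the error are

$$
\operatorname{sens}_b(C)=\sup_{X\text{ admissible}}\|CX\|_F,\qquad 
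\mathcal E_b(B,C)=\frac{\|B\|_F}{\sqrt n}\operatorname{sens}_b(C).
$$

Let $\mathrm{OPT}_{n,b}$ be the infimum of the error over all real factorizations of $A_n$. All our results hold for every dimension $d\ge1$.

**Definition 1 (Parameter-Free Factorization).** A *parameter-free factorization* is an infinite lower triangular matrix $C$ with nonzero diagonal. Let $C_n$ be its leading $n\times n$ block and $B_n=A_nC_n^{-1}$. Its error and its *price* are

$$
\mathcal E_{n,b}(C)=\mathcal E_b(B_n,C_n),\qquad 
\rho_n(C)=\max_{b\,\mid\, n}\frac{\mathcal E_{n,b}(C)}{\mathrm{OPT}_{n,b}}.
$$

It is *Toeplitz* if $C_{ts}=c_{t-s}$ for a sequence $c_0,c_1,\dots$.

By the Cholesky decomposition, this definition covers every nondegenerate centered Gaussian noise sequence applied independently to the coordinates.

### 2.2 Privacy Guarantees

Fix the standard deviation $s$ of the entries of $Z$ before training. We assume that $n$ and $b$, although unknown, do not depend on the private data or the noise. The completed run then has the privacy guarantee of a Gaussian mechanism with sensitivity-to-noise ratio $\operatorname{sens}_b(C_n)/s$ (Balle & Wang, 2018). This remains true for adaptively chosen gradients (Denisov et al., 2022; Choquette-Choo et al., 2023).

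The root mean squared error (RMSE) per coordinate is $s\|B_n\|_F/\sqrt n$. Hence $\mathcal E_{n,b}(C)/\mathrm{OPT}_{n,b}$ is the factor by which a tuned factorization could have lowered the RMSE at the privacy level actually obtained.

**Optimal factorization.** The leading constants of the tuned problem are known at both extremes. For one epoch, the square root factorization (Fichtenberger et al., 2023) attains $\mathrm{OPT}_{n,n}\sim\ln(n)/\pi$ (Henzinger et al., 2023). For full batches, a diagonal strategy attains $\mathrm{OPT}_{n,1}\sim 2n/3$ (Kalinin et al., 2026a).

**Unknown horizons.** Chan et al. (2011) count on unbounded streams by combining restarted counters with noisy totals of the completed blocks. Jacobsen & Fawaz (2025) use logarithmic perturbations of the square root instead. A recent preprint (arXiv:2612.25604) treats unbounded streams with a fixed cap on the number of participations. These works seek one privacy guarantee for the entire stream. In our setting, the number of participations grows with $n$ at an unknown rate, and privacy is evaluated at the horizon reached.

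## 3 Anchored Square Root Factorization

We first prove a lower bound (Theorem 1). We then define a factorization (Definition 2) and show that it meets the bound (Theorem 2). Full proofs of all results are in Appendix A.

**Theorem 1 (General Parameter-Free Lower Bound).** *Let $C$ be a parameter-free factorization and let $0<\mu,\sigma<\infty$. Suppose that there are separations $b_n,b_n'\in\{1,\dots,n\}$ such that, as $n\to\infty$,*

$$
\mathcal E_{n,b_n}(C)\le(\mu+o(1))\frac n{b_n}
\qquad\text{and}\qquad
\mathcal E_{n,b'_n}(C)\le(\sigma+o(1))\sqrt{\frac n{b'_n}}\,\frac{\ln n}{\pi}.
$$

*Then $\mu^{-2}+\sigma^{-2}\le1$.*

*Proof sketch.* At suitable horizons, the first guarantee forces almost a $\mu^{-2}$ fraction of the noise variance into a subspace of bounded dimension. Removing this subspace barely changes the nuclear norm of $A_n$. The second guarantee therefore requires a further $\sigma^{-2}$ fraction in the orthogonal complement.

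Our construction divides the variance in the same way. Let $r_i=4^{-i}\binom{2i}{i}$ be the coefficients of the square root of $A_n$, and let $g_\ell=\sum_{i<\ell}r_i^2$. Partition the steps into blocks $I_j=\{t_{j-1}+1,\dots,t_j\}$, where

$$
t_0=0,\qquad \ell_j=\left\lceil\frac{t_{j-1}+1}{\ln^{3/2}(t_{j-1}+3)}\right\rceil,\qquad t_j=t_{j-1}+\ell_j,\qquad w_j=\sqrt{t_j^2-t_{j-1}^2}.
$$

**Definition 2 (Anchored Square Root (ASR)).** Let $0<\mu,\sigma<\infty$ satisfy $\mu^{-2}+\sigma^{-2}\le1$, and let $\xi_j,z_t$ be independent standard Gaussians. Define the *anchors* by $a_0=0$ and $a_j=(t_{j-1}a_{j-1}+w_j\xi_j)/t_j$. The noise in the $t$-th prefix sum is

$$
e_t=\frac{a_{j-1}}{\mu}+\frac1{\sigma\sqrt{g_{\ell_j}}}\sum_{s\in I_j,\ s\le t}r_{t-s}z_s
\qquad(t\in I_j).\tag{1}
$$

ASR is the factorization in which $B_n$ is the lower triangular Cholesky factor of the covariance of $(e_1,\dots,e_n)$, and $C_n=B_n^{-1}A_n$.

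Each $e_t$ involves a fresh variable $z_t$, so the covariances are positive definite. Their Cholesky factors are nested, so ASR is parameter-free. Running it requires no Cholesky decomposition: with $e_0=0$, one adds a fixed multiple of $e_t-e_{t-1}$ to the $t$-th gradient.

The two-level layout follows Chan et al. (2011). The sharp constants come from the block lengths and the anchor recursion. Every anchor after $a_0$ has variance exactly $1$, because old noise is removed as fast as new noise enters.

**Theorem 2 (ASR Approximation Error).** *For all $n\ge2$ and $1\le b\le n$, with $k=\lceil n/b\rceil$, ASR satisfies*

$$
\mathcal E_{n,b}(C)\le\Big(1+O_{\mu,\sigma}\big(\ln^{-1/4}n\big)\Big)\sqrt{\mu^2k^2+\sigma^2\,\frac{k\ln^2n}{\pi^2}} .
$$

*Proof sketch.* Each $e_t$ has variance at most $1$. The anchors contribute about $\mu k$ to the sensitivity, and the local square roots contribute about $\sigma\sqrt k\ln(n)/\pi$. The remaining terms are negligible because the block length near step $t$ is much larger than $t/\ln^2t$ and much smaller than $t/\ln t$.

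Taking $b=1$ and $b=n$ shows that Theorem 1 describes the attainable pairs $(\mu,\sigma)$ exactly. To compute the price, we also need to bound the tuned error between these two extremes.

**Lemma 1 (Tuned Error).** *As $n\to\infty$, we have $\mathrm{OPT}_{n,1}\le(\frac23+o(1))n$ and $\mathrm{OPT}_{n,n}\le(1+o(1))\ln(n)/\pi$. Uniformly over integers $k,b$ with $kb=n$,*

$$
\mathrm{OPT}_{n,b}^2\ge(1-o(1))\Big(\frac49k^2+\frac{k\ln^2n}{\pi^2}\Big).
$$

**Corollary 1 (Optimal Price).** *Every parameter-free factorization has $\limsup_n\rho_n(C)\ge\sqrt{13}/2$. Equality holds for ASR with $\mu=\sqrt{13}/3$ and $\sigma=\sqrt{13}/2$.*

## 4 From ASR to Toeplitz Factorizations

ASR changes its noise filter over time. We now show that every parameter-free factorization with bounded price must do so.

**Theorem 3 (Toeplitz Lower Bound).** *Let $C$ be any Toeplitz parameter-free factorization.*

*(i) Suppose that $\mathcal E_{n,n}(C)\le(\ln n)^{a+o(1)}$ for some $a\ge1$. Then, along an infinite sequence of horizons $n$,*

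$$
\mathcal E_{n,b}(C)\ge(1-o(1))\,\frac n{\pi b}\sqrt{\frac{\ln n}a}\qquad\text{simultaneously for all }1\le b\le n.
$$

*(ii) Suppose that $\mathcal E_{n,b_n}(C)\le(\mu+o(1))\,n/b_n$ for some separations $b_n$ and a finite $\mu$. Then $\mathcal E_{n,n}(C)=\Omega(n^{h(\mu)})$. The exponent $h(\mu)>0$ depends only on $\mu$, and $h(\mu)\sim1/(\pi\mu)^2$ as $\mu\to\infty$.*

*Proof sketch.* Hilbert's inequality shows that a many-epoch error of at most $Rk$ requires a share of about $2/(\pi R)^2$ of the variance on each new logarithmic scale of lags. A Toeplitz matrix $B$ keeps all earlier lags in its later rows. These shares therefore compound, and the single-epoch error grows with the resulting variance.

Both parts are matched by known families: the logarithmic perturbations of Jacobsen & Fawaz (2025), and the unbanded version of the fractional roots of Kalinin et al. (2026b). Write $c(z)=\sum_ic_iz^i$ and $\lambda(z)=\frac1z\ln\frac1{1-z}$.

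**Theorem 4 (Matching Toeplitz Factorizations).**

*(i) For $a\ge1$ and $c(z)=(1-z)^{-1/2}\lambda(z)^{1/2-a}$, we have, uniformly in $b$ as $n\to\infty$,*

$$
\mathcal E_{n,b}(C)\le(1+o(1))\frac n{\pi b}\sqrt{\frac{\ln n}a}+O_a\big(\sqrt k\,(\ln n)^a\sqrt{\ln\ln n}\big).
$$

*(ii) For $0<H<\frac12$ and $c(z)=(1-z)^{H-1/2}$, we have $\mathcal E_{n,n}(C)=O_H(n^H)$ and $\mathcal E_{n,1}(C)\sim\mu_Hn$, where $H\sim1/(\pi\mu_H)^2$ as $H\to0$.*

A price of order $\sqrt{\ln n}$ permits a single-epoch error of order $(\ln n)^{3/2}$. The exponent $a=3/2$ thus determines the optimal constant.

**Corollary 2 (Optimal Toeplitz Price).** *We have*

$$
\inf_{C\ \mathrm{Toeplitz}}\ \limsup_{n\to\infty}\frac{\rho_n(C)}{\sqrt{\ln n}}=\frac1\pi\sqrt{\frac32}.
$$

*For the plain square root, $\rho_n/\sqrt{\ln n}$ tends to $\sqrt3$ times this value. Moreover, $\max_{n\le N}\rho_n(C)=\Omega(\sqrt{\ln N/\ln\ln N})$ uniformly over Toeplitz $C$, even if the coefficients are chosen with knowledge of $N$.*

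**Momentum.** Momentum $0\le\beta<1$ multiplies the workload, and hence $B$, from the left by the lower triangular Toeplitz matrix with coefficients $1,\beta,\beta^2,\dots$. Its singular values lie in $[\frac1{1+\beta},\frac1{1-\beta}]$, so every error changes by a factor in this interval. For fixed $\beta$, ASR therefore still has bounded price, and the best Toeplitz price still has order $\sqrt{\log n}$. We claim the exact constants only for $\beta=0$.

## 5 Discussion

The rate achieved by BISR survives the removal of all tuning, but its Toeplitz form does not. Knowing either $n$ or $b$ allows a Toeplitz factorization to be order-optimal. When both are unknown, the filter must vary over time, and a factor $\sqrt{13}/2$ remains unavoidable.

These results are asymptotic, and we report no experiments. The leading term of the Toeplitz price exceeds $\sqrt{13}/2$ only beyond $n\approx2\cdot10^9$, so our bounds do not conflict with the robustness that McMahan et al. (2024) observe for BLT. We have not optimized the memory of ASR, whose direct implementation stores the noise of the current block. We also leave open whether fractional roots give exactly the best exponent in Theorem 3(ii) for fixed $\mu$. We prove their optimality only to leading order as $\mu\to\infty$.

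## Key Inequalities and Relationships

The proofs use the following known facts. Here $s_j$ is the $j$-th largest singular value and $\|\cdot\|_*$ is the nuclear norm.

**(K1)** We have $\sum_{i=0}^tr_ir_{t-i}=1$. The sequence $r_i$ decreases, $r_0=1$, and $r_i\le1/\sqrt{\pi i}$ for $i\ge1$. Hence $g_\ell\le2+\ln(\ell)/\pi$ and $\sum_{i<\ell}r_i\le2\sqrt\ell$. *(Binomial series and Wallis' inequality.)*

**(K2)** $s_j(A_n)=\big(2\sin\frac{(2j-1)\pi}{4n+2}\big)^{-1}\ge\frac n{\pi j}$. *(See Henzinger et al., 2023.)*

**(K3)** $\|MN\|_*\le\|M\|_F\|N\|_F$. If $N$ has rank at most $m$, then $s_j(M-N)\ge s_{j+m}(M)$. *(Hölder's and Weyl's inequalities.)*

**(K4)** For $\phi,\psi\in L^2(0,\infty)$,
$$
\iint\frac{v\,|\phi(u)\psi(v)|}{(u+v)^2}\,du\,dv\le\frac\pi2\|\phi\|_2\|\psi\|_2 .
$$
*(Hardy et al., 1952, Theorem 319. The kernel is homogeneous of degree $-1$, and $\int_0^\infty u^{-1/2}(1+u)^{-2}du=\pi/2$.)*

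**(K5)** For $\theta>0$ and real $\nu$, the coefficient of $z^t$ in $(1-z)^{-\theta}\lambda(z)^\nu$ is asymptotic to $t^{\theta-1}(\ln t)^\nu/\Gamma(\theta)$. *(Flajolet & Sedgewick, 2009, Theorems VI.1 and VI.2.)*

## A Proofs

Write $L=\ln n$, and let $\mathbf 1$ be the all-ones vector. For a parameter-free factorization, put

$$
V_n=\frac{\|B_n\|_F^2}n,\qquad y=C\mathbf 1,\qquad Y_n=\sum_{t\le n}y_t^2=\|C_n\mathbf 1\|_2^2 .
$$

We begin with two auxiliary lemmas. Part (a) of the first adapts the lower bound arguments of Kalinin et al. (2025). Part (b) is a variant of Lemma 1 of Kalinin et al. (2026b) that preserves the leading constant.

**Lemma 2 (Sensitivity Bounds).**

*(a) For every matrix $C$, we have $\operatorname{sens}_b(C)\ge\|C\mathbf 1\|_2/b$ and $\operatorname{sens}_b(C)\ge\|C\|_F/\sqrt b$.*

*(b) Let $C,\bar C$ be finite lower triangular Toeplitz matrices of the same size, with $|c_i|\le\bar c_i$ and $\bar c$ non-increasing. If an admissible $X$ has $\kappa$ nonzero rows, then $\|CX\|_F\le\sqrt\kappa\,\|\bar c\|_2+\|\bar C\mathbf 1\|_2/b$.*

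*Proof.* (a) The vector $\mathbf 1$ is the sum of the indicators of the $b$ residue classes modulo $b$. Each indicator is admissible, so the triangle inequality gives the first bound. In one class, the squared column norms of $C$ sum to at least $\|C\|_F^2/b$. Placing independent uniform signs on that class and taking the expectation gives the second bound.

(b) Row $t$ of $CX$ has norm at most $\sum_s\bar c_{t-s}$, summed over the participations $s\le t$. Let $u_t$ be the term of the latest one, or $0$ if there is none. Then $\sum_tu_t^2\le\kappa\|\bar c\|_2^2$. Every other participation $s\le t$ satisfies $s+b\le t$ and
$$
\bar c_{t-s}\le\frac1b\sum_{s'=s}^{s+b-1}\bar c_{t-s'}.
$$
These ranges of $s'$ are disjoint subsets of $\{1,\dots,t\}$, so the other terms sum to at most $(\bar C\mathbf 1)_t/b$. The triangle inequality in $\ell_2$ completes the proof. ∎

Part (a), and a single participation at step $1$, give

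$$
\mathcal E_{n,b}(C)\ge\frac{\sqrt{V_nY_n}}b,\qquad \mathcal E_{n,b}(C)\ge|C_{11}|\sqrt{V_n}.\tag{2}
$$

**Lemma 3 (Splitting the Variance).** *Let $A_n=BC$, and let $P$ be an orthogonal projection of rank at most $m\le n$ on the inner space of the product. Then*

$$
\|B\|_F^2\ge\|BP\|_F^2+\frac{n^2}{\pi^2\|C\|_F^2}\ln^2\frac{n+1}{m+1}.
$$

*Proof.* We have $\|B\|_F^2=\|BP\|_F^2+\|B(I-P)\|_F^2$. By (K3) and (K2),

$$
\|B(I-P)\|_F\|C\|_F\ge\|A_n-BPC\|_*\ge\sum_{j=m+1}^n\frac n{\pi j}\ge\frac n\pi\ln\frac{n+1}{m+1}.\qquad∎
$$

### Proof of Theorem 1

After increasing $\mu$ and $\sigma$ by an arbitrarily small amount, we may drop the $o(1)$ terms. Lemma 2(a) then gives, for all large $n$,

$$
V_nY_n\le\mu^2n^2,\qquad V_n\|C_n\|_F^2\le\sigma^2nL^2/\pi^2.\tag{3}
$$

**Step 1 (Choosing the horizons).** We have $\|B_n\|_F\|C_n\mathbf 1\|_2\ge\|A_n\mathbf 1\|_2\ge n^{3/2}/\sqrt3$. By (2), $\mathcal E_{n,b}(C)\ge n/(b\sqrt3)$ for every $b$. The second hypothesis therefore forces $n/b'_n=O(L^2)$, and hence $\mathcal E_{n,b'_n}(C)=O(L^2)$. Using (2) again, $V_n=O(L^4)$.

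Fix $\varepsilon>0$. The positive sequence $V_nn^{-\varepsilon}$ tends to zero, so it reaches a new minimum infinitely often. (This is the classical device of Pólya peaks.) At each such horizon,

$$
V_t\ge(t/n)^\varepsilon V_n\qquad\text{for all }t\le n.\tag{4}
$$

**Step 2 (The low-dimensional part).** Fix an integer $m$, and let $n\to\infty$ along these horizons. Put $n_j=\lceil jn/m\rceil$ for $0\le j\le m$. Let $y^{(j)}\in\mathbb R^n$ agree with $y$ on the first $n_j$ coordinates and vanish elsewhere. Let $P$ project onto the span of $y^{(1)},\dots,y^{(m)}$.

Suppose that $n_{j-1}<t\le n_j$. Row $t$ of $B_n$ is supported on its first $t$ coordinates, so its inner product with $y^{(j)}$ is $(A_n\mathbf 1)_t=t$. By (3) and (4), row $t$ of $B_nP$ has squared norm at least

$$
\frac{t^2}{Y_{n_j}}\ge\frac{t^2\,V_{n_j}}{\mu^2n_j^2}\ge(1-o(1))\Big(1-\frac1j\Big)^2\frac{m^{-\varepsilon}V_n}{\mu^2}.
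$$

For each $j$, there are $(1/m+o(1))n$ such rows.

**Step 3 (Combination).** Apply Lemma 3, bound $\|C_n\|_F$ by (3), and divide by $\|B_n\|_F^2=nV_n$. In the limit,

$$
1\ge\frac{m^{-\varepsilon}}{\mu^2}\cdot\frac1m\sum_{j=1}^m\Big(1-\frac1j\Big)^2+\frac1{\sigma^2}.
$$

Letting $\varepsilon\to0$ and then $m\to\infty$ proves the theorem. ∎

### Proof of Theorem 2

**Step 1 (A rectangular factorization).** Unrolling the recursion gives $a_j=t_j^{-1}\sum_{i\le j}w_i\xi_i$ for $j\ge1$. This has variance $1$, since $\sum_{i\le j}w_i^2=t_j^2$. By (1), $\operatorname{Var}(e_t)\le\mu^{-2}+\sigma^{-2}\le1$, and so $V_n\le1$.

Let $\tilde B$ be the matrix that maps the variables $(\xi_i)_{t_i<n}$ and $(z_s)_{s\le n}$ to $(e_1,\dots,e_n)$. For an input $X$ with rows $x_s$, write $S_t=\sum_{s\le t}x_s$. Define $\tilde C$ so that $\tilde CX$ has one row for each of these variables:

$$
\xi_i:\quad\mu\,\frac{t_iS_{t_i}-t_{i-1}S_{t_{i-1}}}{w_i},\qquad\qquad 
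z_s\ \ (s\in I_j):\quad\sigma\sqrt{g_{\ell_j}}\sum_{u\in I_j,\ u\le s}r_{s-u}x_u .
$$

Substitute these rows for the variables in (1). The first term telescopes to $S_{t_{j-1}}$. By (K1), the second equals $S_t-S_{t_{j-1}}$. Thus $\tilde B\tilde C=A_n$.

We return to the square factorization by a standard rotation argument (cf. Denisov et al., 2022). Since $B_nB_n^\top=\tilde B\tilde B^\top$, the matrix $Q=B_n^{-1}\tilde B$ has orthonormal rows, and $C_n=Q\tilde C$. Consequently $\mathcal E_{n,b}(C)\le\operatorname{sens}_b(\tilde C)$. For the rest of the proof, fix an admissible $X$.

**Step 2 (Anchor rows).** Let $\chi_i\in\{0,1\}$ indicate whether $I_i$ contains a participation. Then $\sum_i\chi_i\le k$. The block $I_i$ contains at most $\ell_i/b+\chi_i$ participations, and at most $t_{i-1}/b+1$ precede it. Since $w_i^2=\ell_i(t_i+t_{i-1})$,

$$
\|t_iS_{t_i}-t_{i-1}S_{t_{i-1}}\|_2\le t_i\|S_{t_i}-S_{t_{i-1}}\|_2+\ell_i\|S_{t_{i-1}}\|_2\le\frac{w_i^2}b+t_i\chi_i+\ell_i .
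$$

As $w_i^2\ge\ell_it_i$, the row for $\xi_i$ has norm at most
$$
\mu\Big(\frac{w_i}b+\chi_i\sqrt{t_i/\ell_i}+\sqrt{\ell_i/t_i}\Big).
$$
Over the indices with $t_i<n$, we have $\sum_iw_i^2\le n^2$ and $t_i/\ell_i=O(L^{3/2})$. We also have $\sum_i\ell_i/t_i\le\sum_{t\le n}1/t\le1+L$. The anchor rows therefore have Frobenius norm at most

$$
\mu\big(k+O(\sqrt k\,L^{3/4})\big).\tag{5}
$$

**Step 3 (Square root rows).** Every block that meets $\{1,\dots,n\}$ satisfies $\ell_j\le n$ and $\ell_j=O(n/L^{3/2})$. Suppose that it contains $\ell_j'$ of the first $n$ steps and $\kappa_j$ participations. By Lemma 2(b) and (K1), its rows have Frobenius norm at most $\sigma\sqrt{g_n}\,(\sqrt{\kappa_jg_n}+2\ell_j'/b)$.

Now $\sum_j\kappa_j\le k$ and $\sum_j(\ell'_j)^2=O(n^2/L^{3/2})$. All square root rows together thus have norm at most

$$
\sigma\sqrt{g_n}\Big(\sqrt{kg_n}+O(kL^{-3/4})\Big)\le\sigma\Big(\frac{\sqrt k\,L}\pi+O\big(\sqrt k+kL^{-1/4}\big)\Big).\tag{6}
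$$

**Step 4 (Combination).** The squared norm $\|\tilde CX\|_F^2$ is at most the sum of the squares of (5) and (6). Both remainder terms are $O(L^{-1/4})\cdot(k+\sqrt k\,L)$, which gives the stated bound. ∎

### Proof of Lemma 1

For $b=1$, take $C=\operatorname{diag}((n-j+1)^{1/4})$, as in Kalinin et al. (2026a). Both $\|B\|_F^2$ and $\operatorname{sens}_1(C)^2$ equal $\sum_{j\le n}\sqrt j$. The error is therefore at most $n$, and is asymptotic to $2n/3$. For $b=n$, the square root factorization has error at most $g_n\le2+L/\pi$.

For the lower bound, let $n=kb$ and $A_n=BC$. Let $E\in\mathbb R^{n\times k}$ have as its columns the unit vectors at steps $1,1+b,\dots,1+(k-1)b$. Put $d_i=\sqrt{k-i+1}$, $D=\operatorname{diag}(d_1,\dots,d_k)$ and $F=D^{-1}A_k^\top$. Then $(FF^\top)_{ij}=d_j/d_i$ for $i\le j$.

Define a random vector $\epsilon\in\{\pm1\}^k$ by setting $\epsilon_1=1$ and letting the ratios $\epsilon_{i+1}/\epsilon_i$ be independent signs with means $d_{i+1}/d_i$. Then $\mathbb E\,\epsilon\epsilon^\top=FF^\top$. Since $E\epsilon$ is admissible,

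$$
\|CEF\|_F^2=\mathbb E\|CE\epsilon\|_2^2\le\operatorname{sens}_b(C)^2 .
$$

Let $P$ project onto the column space of $CE$, which has dimension at most $k$. The matrix $A_nE$ consists of the rows of $A_k$, each repeated $b$ times. Also, $A_kF=A_kD^{-1}A_k^\top$ is positive semidefinite with trace $\sum_id_i\ge\frac23k^{3/2}$. By (K3),

$$
\|BP\|_F\operatorname{sens}_b(C)\ge\|A_nEF\|_*=\sqrt b\,\|A_kF\|_*\ge\tfrac23k\sqrt n .
$$

Multiplying the bound of Lemma 3 by $\operatorname{sens}_b(C)^2/n$ and using Lemma 2(a), we obtain

$$
\mathcal E_b(B,C)^2\ge\frac49k^2+\frac k{\pi^2}\ln^2\frac{n+1}{k+1}.
$$

If $k\le L^3$, the logarithm is $(1-o(1))L$. Otherwise $kL^2\le k^2/L$, and the first term alone gives the claim. ∎

### Proof of Corollary 1

Suppose that $\rho=\limsup_n\rho_n(C)$ is finite. By the upper bounds in Lemma 1, Theorem 1 applies with $b_n=1$, $b_n'=n$, $\mu=2\rho/3$ and $\sigma=\rho$. This gives $\rho^2\ge\frac94+1=\frac{13}4$.

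Conversely, the stated parameters satisfy $\mu^{-2}+\sigma^{-2}=1$ and $\mu=2\sigma/3$. Theorem 2 and the lower bound in Lemma 1 give $\rho_n\le\sigma+o(1)$. ∎

### Proof of Theorem 3

The main step is a growth estimate on one window of horizons.

**Lemma 4 (Growth of Toeplitz Noise).** *There are absolute constants $R_0,K_0$ such that the following holds for every $R\ge R_0$, with $\delta(R)=K_0\ln(R)/R\le\frac12$. Let $C$ be Toeplitz, let $M\ge1$ be an integer, and put $N=\lceil e^R\rceil M$. If $V_nY_n\le R^2n^2$ for all integers $M\le n\le N$, then*

$$
\ln\frac{V_N}{V_M}\ge(1-\delta(R))\,\frac2{\pi^2R^2}\ln\frac NM .
$$

*Proof.* Throughout, $R$ is sufficiently large.

**Step 1 (An exact continuous identity).** The matrices $B_n$ are Toeplitz, with coefficients $f_0,f_1,\dots$. Define step functions on $[0,\infty)$ by $f(u)=f_{\lfloor u\rfloor}$ and $y(v)=y_{\lfloor v\rfloor+1}$. Their convolution is continuous, vanishes at $0$, and is linear between integers. At an integer $t\ge1$ it equals $\sum_{s=1}^tf_{t-s}y_s=(A_t\mathbf 1)_t=t$. Therefore

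$$
\int_0^tf(t-v)\,y(v)\,dv=t\qquad\text{for all real }t\ge0.\tag{7}
$$

Let $U(t)=\int_0^tf^2$ and $Y(t)=\int_0^ty^2$. Then $Y(n)=Y_n$ and $V_n=\frac1n\sum_{t=1}^nU(t)$. In particular, $V_n$ is non-decreasing and $V_n\le U(n)$.

**Step 2 (Normalization).** Multiplying $C$ by a nonzero scalar changes neither $V_nY_n$ nor $V_N/V_M$, so assume that $V_M=1$. Set

$$
S=R^4M,\qquad T=\lceil e^R/R\rceil M,\qquad \Delta=U(T)-1\ge0 .
$$

Then $2M\le S<T\le2N/R$ and $\ln(T/M)\le R-1$. Since $U(M)\ge1$, we also have $\int_M^Tf^2\le\Delta$.

For integers $n\in[M,N]$, the hypothesis and $V_n\ge1$ give $Y(n)\le R^2n^2$. Linear interpolation gives $Y(v)\le R^2(v^2+\frac14)$ for real $v\in[M,N]$. Integrating by parts,

$$
J:=\int_M^T\frac{y(v)^2}{v^2}\,dv\le\frac{Y(T)}{T^2}+2\int_M^T\frac{Y(v)}{v^3}\,dv\le R^2\Big(\frac54+2\ln\frac TM\Big)\le2R^3 .
$$

**Step 3 (Bounding $\Delta$).** We claim that

$$
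\Delta\ge\frac{2(R-5\ln R-2)^2}{\pi^2R^3}.\tag{8}
$$

The right side is below $1$, so we may assume that $\Delta\le1$. In that case $U(M)\le2$. Divide (7) by $t^2$ and integrate over $[S,T]$:

$$
R-5\ln R\le\ln\frac TS=\iint_{u,v\ge0,\ S\le u+v\le T}\frac{f(u)\,y(v)}{(u+v)^2}\,du\,dv .
$$

We split the domain into three parts.

- Where $u,v\ge M$, apply (K4) to $f(u)$ and $y(v)/v$, both restricted to $[M,T]$. This part is at most $\frac\pi2\sqrt{\Delta J}$.
- Where $u<M$, we have $v\ge S/2$. By Cauchy–Schwarz, this part is at most
$$
\int_0^M|f|\cdot\int_{S/2}^T\frac{|y(v)|}{v^2}\,dv\le\sqrt{2M}\sqrt{2J/S}\le\sqrt{8/R}\le1 .
$$
- Where $v<M$, we have $u\ge S/2$. In the same way, this part is at most
$$
\int_0^M|y|\cdot\int_{S/2}^T\frac{|f(u)|}{u^2}\,du\le RM^{3/2}\sqrt{\frac{8\Delta}{3S^3}}\le1 .
$$

Hence $R-5\ln R-2\le\frac\pi2\sqrt{2R^3\Delta}$, which is (8).

**Step 4 (From $\Delta$ to $V_N$).** The values $U(1),\dots,U(M)$ sum to $M$. Moreover, $U(t)\ge1$ for $t>M$, and $U(t)\ge1+\Delta$ for $t>T$. It follows that

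$$
V_N\ge1+\Big(1-\frac TN\Big)\Delta\ge1+\frac2{\pi^2R}\Big(1-O\Big(\frac{\ln R}R\Big)\Big).
$$

Take logarithms and use $\ln(N/M)=R+O(e^{-R})$. ∎

We now prove the theorem. Let $\mu_n=\min_{1\le b\le n}\frac bn\mathcal E_{n,b}(C)$. By (2), $V_nY_n\le\mu_n^2n^2$.

*Part (i).* We must show that $\limsup_n\mu_n/\sqrt{\ln n}\ge1/(\pi\sqrt a)$. Let $\kappa$ be any real number strictly larger than this limit superior. Starting from a large integer $M_0$, define

$$
L_i=\ln M_i,\qquad R_i=\kappa\sqrt{L_i},\qquad M_{i+1}=\lceil e^{R_i}\rceil M_i .
$$

Then $L_{i+1}/L_i=1+O(L_i^{-1/2})$. If $M_0$ is large enough, we therefore have $R_i\ge R_0$ and $\mu_n\le R_i$ for all $M_i\le n\le M_{i+1}$. By Lemma 4, as $i\to\infty$,

$$
\ln\frac{V_{M_{i+1}}}{V_{M_i}}\ge\frac{2-o(1)}{\pi^2\kappa^2}\cdot\frac{L_{i+1}-L_i}{L_i}\ge\frac{2-o(1)}{\pi^2\kappa^2}\ln\frac{L_{i+1}}{L_i}.
$$

Summing over $i$ gives $V_{M_i}\ge L_i^{2/(\pi\kappa)^2-o(1)}$. On the other hand, (2) and the hypothesis give $V_n\le(\ln n)^{2a+o(1)}$. Thus $\kappa\ge1/(\pi\sqrt a)$, as required.

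*Part (ii).* Put $R=\max(\mu+1,R_0)$ and $h(\mu)=(1-\delta(R))/(\pi R)^2$. This exponent has the stated properties, and $\mu_n\le R$ for all large $n$. Applying Lemma 4 to consecutive windows and using the monotonicity of $V_n$ gives $V_n=\Omega(n^{2h(\mu)})$. The claim follows from (2). ∎

### Proof of Theorem 4

*Part (i).* Consider $c(z)=(1-z)^{-1/2}\lambda(z)^{-\nu}$ for any $\nu\ge0$. The coefficients $f_t$ of $B_n$ have generating function $(1-z)^{-1/2}\lambda(z)^\nu$. By (K5),

$$
c_t\sim\frac{(\ln t)^{-\nu}}{\sqrt{\pi t}},\qquad f_t\sim\frac{(\ln t)^{\nu}}{\sqrt{\pi t}} .
$$

The envelope $\bar c_t=\sup_{s\ge t}|c_s|$ is non-increasing. It satisfies $\bar c_t\sim c_t$, because $c_t$ is asymptotic to a positive decreasing sequence. Summation gives

$$
V_n\sim\frac{L^{2\nu+1}}{\pi(2\nu+1)},\qquad Y_n\sim\|\bar C_n\mathbf 1\|_2^2\sim\frac{2n^2}{\pi L^{2\nu}} .\tag{9}
$$

For $\nu=a-\frac12\ge\frac12$, we also have $\sum_{t<n}\bar c_t^2=O_a(\ln L)$. Multiplying the bound of Lemma 2(b) by $\sqrt{V_n}$ proves the claim.

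*Part (ii).* By the binomial series and (K5), the $c_t$ are positive and square summable, and

$$
f_t\sim\frac{t^{H-1/2}}{\Gamma(\frac12+H)},\qquad y_t\sim\frac{t^{1/2-H}}{\Gamma(\frac32-H)} .
$$

Hence $\mathcal E_{n,n}(C)=O_H(\sqrt{V_n})=O_H(n^H)$. Since $C$ is nonnegative, $\operatorname{sens}_1(C_n)^2=Y_n$. Summation gives $\mathcal E_{n,1}(C)\sim\mu_Hn$, where

$$
\mu_H^{-2}=2H(1+2H)(2-2H)\,\Gamma\big(\tfrac12+H\big)^2\,\Gamma\big(\tfrac32-H\big)^2 .
$$

As $H\to0$, this is asymptotic to $\pi^2H$. ∎

### Proof of Corollary 2

**Lower bound.** We may assume that $\rho_n(C)=O(\sqrt L)$. Lemma 1 then gives $\mathcal E_{n,n}(C)=O(L^{3/2})$. Apply Theorem 3(i) with $a=\frac32$ and $b=1$, and divide by $\mathrm{OPT}_{n,1}\le(\frac23+o(1))n$. This yields

$$
\limsup_n\frac{\rho_n(C)}{\sqrt L}\ge\frac3{2\pi}\sqrt{\frac23}=\frac1\pi\sqrt{\frac32}.
$$

**Upper bound.** For $b\mid n$, Lemma 1 gives $\mathrm{OPT}_{n,b}\ge(1-o(1))\max(2k/3,\ \sqrt k\,L/\pi)$. The factorization of Theorem 4(i) therefore satisfies

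$$
\rho_n\le(1+o(1))\frac3{2\pi}\sqrt{L/a}+O_a\big(L^{a-1}\sqrt{\ln L}\big).
$$

For $1\le a<\frac32$, the second term is $o(\sqrt L)$. Now let $a\uparrow\frac32$.

**The square root.** With $\nu=0$, (9) gives $\sqrt{V_nY_n}\sim n\sqrt{2L}/\pi$. By (2) and Lemma 2(b), $\mathcal E_{n,b}=\sqrt{V_nY_n}/b+O(\sqrt k\,L)$. Lemma 1 now gives $\rho_n\sim\frac3{2\pi}\sqrt{2L}$, and $\frac{3\sqrt2}{2\pi}=\sqrt3\cdot\frac1\pi\sqrt{\frac32}$.

**Bounded horizons.** Let $N$ be large, and put $\rho=\max_{n\le N}\rho_n(C)$ and $R=\max(\rho,R_0)$. We may assume that $R\le\sqrt{\ln N}$. Since $\mathrm{OPT}_{n,1}\le n$, (2) gives $V_nY_n\le R^2n^2$ for all $n\le N$.

Apply Lemma 4 to consecutive windows starting at $M=1$. The complete windows inside $[1,N]$ extend beyond $\sqrt N$, so

$$
\ln\frac{V_N}{V_1}\ge\frac{\ln N}{2\pi^2R^2}.
$$

Since $V_1=C_{11}^{-2}$, (2) also gives $V_N/V_1\le\mathcal E_{N,N}(C)^2\le\rho^2g_N^2=O(\ln^3N)$. Hence $R^2=\Omega(\ln N/\ln\ln N)$, with an absolute constant. For large $N$ this forces $R>R_0$, and so $R=\rho$. ∎
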